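# Source–Channel Separation for Adaptive Group Testing at Constant Prevalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Screening a population with a limited number of pooled tests is a problem of lossy source coding. Koliander and Pichler, who introduced this view, asked whether source–channel separation holds when the tests are imperfect. We study this question for adaptive testing of independent individuals with a fixed prevalence $p$. The noise is any memoryless channel of capacity $C>0$ from the status of the pool to a finite set of outputs. First, unless $p$ equals the capacity-achieving input probability, Shannon's joint source–channel bound is not attained at any point of positive rate and positive cost. Second, at zero cost and sufficiently small fixed $p$, the bound is attained if and only if every output that favours infection proves it. Third, a noisy test is worth exactly $C$ perfect tests, for all costs and budgets, if and only if the noise consists of erasures. If tests are scarce and the two default assignments are equally costly, we find the optimal cost for every channel. A test is then worth the total variation distance between its two output distributions, which can exceed $C$ by an arbitrarily large factor.

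**Keywords:** group testing; noisy tests; joint source–channel coding; rate-distortion theory

## 1. Introduction

A surveillance programme can rarely afford to determine everyone's infection status. Koliander and Pichler [1] therefore assigned costs to false positive and false negative decisions and asked for the least expected cost under a given budget of pooled tests. For perfect tests, they bounded this cost from below by Shannon's distortion-rate function. They left open whether the source–channel separation theorem holds once tests make errors.

The question has two readings. In the *informational* reading, one asks whether $R$ noisy tests per individual attain Shannon's distortion-rate function at $CR$ bits. In the *operational* reading, one asks whether they are as good as $CR$ perfect tests per individual. The readings coincide in classical information theory, where the encoder is unrestricted. Here the encoder can only form pools, and the answers differ.

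### Previous work

Group testing goes back to Dorfman [2], and its study at constant prevalence was developed by Sobel and Groll [3]. For perfect tests, Ungar [4] showed that pooling is useless above $p=(3-\sqrt5)/2$, and Yao [5] improved the entropy bound by a concavity argument. Nested procedures [6] obtain more than $0.95$ bits per test for all $p\le 1/2$ [7].

Most results on noise assume that the prevalence tends to zero (see the survey [8]). In that regime, Baldassini, Johnson and Aldridge [9] found the adaptive capacity under erasures. Scarlett [10] treated adaptive testing with symmetric noise and with each type of one-sided noise, and observed that the two one-sided types behave differently. Sharp non-adaptive results appear in [11, 12]. These asymptotics do not detect a loss of a constant number of tests per infection, which is the scale that matters here. At constant prevalence, Hintze, Krieg, Scheftelowitsch and Zhu [13] found thresholds of order $N\log N$ for classifying all $N$ individuals under binary noise.

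For scarce perfect tests, Gollier and Gossner [14] and Jonnerby et al. [15] advocated disjoint pools without follow-up. Lock et al. [16] showed that adaptivity gains at most a factor of two in a related heterogeneous problem.

### Contributions

We answer the operational question for every prevalence: separation holds only for erasure channels. We answer the informational question for every channel at all sufficiently small prevalences. It fails at positive rate and cost, while at zero cost it holds exactly for the channels without inconclusive positive outputs. In particular, at such prevalences we determine the optimal testing rate for tests with false negatives but no false positives.

The operational result combines two familiar tools: simulation of a channel by erasures, and the Harris inequality [17], used for group testing in [18]. The informational results require more work. Our strategy keeps each test at the capacity-achieving input, as in feedback coding [19], and its analysis uses a catalyst and duality argument of the kind found in resource theories [20].

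Section 2 defines the model, Section 3 states the results, and Section 4 gives a numerical example. Section 5 contains the main arguments, and Section 6 discusses their limits. The longer proofs are in the appendices.

## 2. Problem formulation

The statuses $\mathbf X=(X_1,\dots,X_N)$ are independent Bernoulli$(p)$ variables, where $0<p<1$ and $1$ means infected. We write $q=1-p$. As in [1], a false positive costs $\rho(0,1)=b>0$, a false negative costs $\rho(1,0)=c>0$, and correct assignments are free. Logarithms are binary unless written $\ln$, and $H_2$ is the binary entropy function.

A pool $Q$ has status $X_Q=\max_{n\in Q}X_n$, with $X_\emptyset=0$. A *test channel* $W$ is a pair of distinct distributions $W_0,W_1$ on a finite set. Testing $Q$ returns an output with distribution $W_{X_Q}$, with independent noise in every test. We discard outputs that are impossible under both distributions and put $\lambda(y)=W_1(y)/W_0(y)\in[0,\infty]$. The channel is

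- *specific* if no output has $1<\lambda(y)<\infty$;
- *sensitive* if no output has $0<\lambda(y)<1$;
- an *erasure channel* if it is both.

Thus a test with false negatives only is specific, and a test with false positives only is sensitive.

Let $J(a)$ be the mutual information across $W$ for a Bernoulli$(a)$ input. It is strictly concave, so it has a unique maximizer $\pi^*\in(0,1)$. We put
$$C=J(\pi^*),\qquad \Delta=\tfrac12\sum_y|W_1(y)-W_0(y)|.$$

A strategy chooses each pool $Q_t$ from the earlier outputs $Y_1,\dots,Y_{t-1}$. After $K$ tests it assigns statuses $\hat X_1,\dots,\hat X_N$. Let $D_W^{(N)}(K)$ be the least expected cost per individual. Randomization does not lower this minimum. The *distortion-rate function* is
$$D_W(R)=\lim_{N\to\infty}D_W^{(N)}(\lfloor RN\rfloor).$$

**Lemma 2.1.** *The limit exists. It equals the infimum of the expected cost per individual over all $N$ and all randomized strategies that use at most $RN$ tests on average.*

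*Proof.* The infimum bounds every term of the sequence from below. Conversely, run one such strategy on successive blocks of a large population until the budget is exhausted. By the law of large numbers, the expected fraction of unfinished blocks tends to zero. ∎

We write $D_{\mathrm P}$ for $D_W$ when tests are perfect, and $D_{\mathrm I}$ for Shannon's distortion-rate function of the source, computed in [1]. The rate needed for vanishing cost is
$$R_W(p)=\inf\{R:D_W(R)=0\}\in[0,\infty].$$
It does not depend on $b$ or $c$.

## 3. Results

We begin with the informational reading.

**Theorem 3.1.** *For every test channel, prevalence and costs, $D_W(R)\ge D_{\mathrm I}(CR)$. If $p\ne\pi^*$ and $0<CR<H_2(p)$, the inequality is strict.*

The condition $p\ne\pi^*$ is needed. For a binary symmetric channel, $p=1/2$ and $b=c$, testing everyone once attains the bound. This is the classical example of optimal uncoded transmission [21].

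At zero cost, the answer depends on the type of noise.

**Theorem 3.2.**

1. *If $W$ is not specific, then $R_W(p)>H_2(p)/C$ for every $p\in(0,1)$.*
2. *If $W$ is specific, there is $p_0(W)>0$ such that $R_W(p)=H_2(p)/C$ for every $p\le p_0(W)$. For such $p$, any larger rate suffices to classify all individuals correctly with probability tending to one.*

The equality in part 2 is exact at a fixed prevalence. Only the population size tends to infinity.

For the operational reading, we use *one stage group testing*, 1SG$(u)$. It tests as many disjoint pools of size $u$ as the budget allows. The members of a pool are declared infected if and only if its output has $\lambda\ge1$. Untested individuals receive the cheaper default assignment.

**Theorem 3.3.** *Let $u=\lfloor1/p\rfloor$. For every test channel and all costs and rates,*
$$D_W(R)\ \ge\ D_{\mathrm P}(\Delta R)\ \ge\ \min\{bq,cp\}\,\bigl(1-uq^{u-1}\Delta R\bigr).\tag{1}$$
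*Suppose that $R\le1/u$, and that either $cp=bq$, or $cp\ge bq$ and $W$ is sensitive. Then both inequalities are equalities, and 1SG$(u)$ is optimal among all adaptive strategies.*

The case $cp=bq$ is the lockdown threshold used in [1] to calibrate the costs.

**Corollary 3.4.** *Fix $p\in(0,1)$. Then $D_W(R)=D_{\mathrm P}(CR)$ for all $b,c,R$ if and only if $W$ is an erasure channel.*

**Example 3.5.** Let $cp=bq$, and let $p$ be small enough for Theorem 3.2(2) to apply both to perfect tests and to a specific channel $W$. One noisy test then replaces exactly $\Delta$ perfect tests at low rates, and exactly $C$ perfect tests at zero cost.

For a binary symmetric channel with error probability $0<\varepsilon<1/2$, we have $\Delta=1-2\varepsilon$ and $C=1-H_2(\varepsilon)$. The ratio $\Delta/C$ is unbounded as $\varepsilon\to1/2$. For the same costs and small $p$, we get $D_W(R)<D_{\mathrm P}(CR)$ at low positive rates, but $D_W(R)>D_{\mathrm P}(CR)=0$ just above $R=H_2(p)/C$. Operational separation thus fails in both directions.

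## 4. Example case

The largest subpopulation in the November 2020 example of [1] has $p=0.029$, $b=1$ and $c=33$. Consider this subpopulation alone, with a hypothetical test that detects an infected pool with probability $0.7$ and has no false positives. Then $\Delta=0.7$ and $C\approx0.504$.

At any rate $R\le1/33$, which includes the rate $0.0116$ reported in [1], 1SG$(33)$ lowers the total cost by
$$0.7\cdot33\,\bigl(cp-bq(1-q^{32})\bigr)\approx8.42$$
per test. By (1), no adaptive strategy saves more than $8.63$ per test. For perfect tests, (1) limits the saving to about $12.32$. Operational separation would therefore predict a saving of at most $6.21$, which is more than a quarter too low.

## 5. Information theoretic details

In the converse proofs, strategies are deterministic and use exactly $K$ tests, with outputs $\mathbf Y$. Let $\pi_t=\Pr[X_{Q_t}=1\mid Y^{t-1}]$. The chain rule gives
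$$I(\mathbf X;\mathbf Y)=\sum_{t=1}^K\mathbb E\,J(\pi_t)\le CK.\tag{2}$$

### 5.1. Scarce tests

*Proof of Theorem 3.3.* Separating the common part $\min\{W_0,W_1\}$, write
$$W_s=(1-\Delta)V+\Delta V_s\qquad(s=0,1),$$
where $V,V_0,V_1$ are distributions and $V_0,V_1$ have disjoint supports. A noisy test can be simulated by tossing a coin. With probability $1-\Delta$, draw the output from $V$. Otherwise, perform a perfect test and draw from $V_0$ or $V_1$ accordingly. Lemma 2.1 gives the first inequality in (1).

For the second, lower one of the costs so that $cp=bq$. Call an individual *cleared* once it has been in a negative perfect test. Given any history, the uncleared statuses have their product distribution conditioned on an increasing event. The Harris inequality [17] states that increasing events are nonnegatively correlated under a product distribution. It has two consequences.

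First, a pool with $k$ uncleared members is negative with conditional probability at most $q^k$. Each test therefore clears at most $\max_k kq^k=uq^u$ individuals on average.

Second, every uncleared individual has posterior at least $p$, so declaring it infected is optimal. The total cost is then $b$ times the number of healthy uncleared individuals. Its expectation is at least $b(qN-uq^uK)$, which proves (1).

For equality, let $E=\{y:\lambda(y)\ge1\}$, so that $W_1(E)-W_0(E)=\Delta$. Under 1SG$(u)$, a tested individual has expected cost
$$cp\,\bigl(1-W_1(E)\bigr)+bq\,\bigl(W_1(E)-q^{u-1}\Delta\bigr).$$
A sensitive channel has $W_1(E)=1$. Under either hypothesis, this cost equals $bq(1-q^{u-1}\Delta)$. A fraction $uR$ is tested, and everyone else has expected cost $bq$. ∎

*Proof of Corollary 3.4.* Revealing the coin in the simulation above gives $J(a)\le\Delta H_2(a)$.

For an erasure channel, the output determines the coin, so $C=\Delta$. Repeating a test until $\lambda\ne1$ simulates a perfect test with $1/\Delta$ noisy tests on average. Hence $D_W(R)=D_{\mathrm P}(\Delta R)$.

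Otherwise some output has $\lambda(y)\notin\{0,1,\infty\}$. It occurs under both results of the coin, and only one of them determines the input. Thus $C<\Delta H_2(\pi^*)\le\Delta$. For $cp=bq$ and $0<R\le1/u$, Theorem 3.3 gives
$$D_W(R)<bq(1-uq^{u-1}CR)\le D_{\mathrm P}(CR).\qquad∎$$

### 5.2. Positive cost

Attaining Shannon's bound requires a posterior that is nearly a product distribution with full support. We show that this leaves little room for pooling.

The following procedure measures how much pooling a strategy does. It knows $\mathbf X$ and is used only in the analysis. Initially nobody is marked. At test $t$, put $B_t=1$ if $Q_t$ is healthy and has at least two unmarked members, and $B_t=0$ otherwise. If $B_t=1$, pair up these members by a fixed rule, leaving at most one over, and mark those paired.

Let $\nu(x\mid\hat x)$ be a fixed binary conditional distribution with four positive entries. Define
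$$\mathcal K=\mathbb E\,\mathrm{KL}\Bigl(P_{\mathbf X\mid\mathbf Y}\,\Big\|\,\prod_n\nu(\cdot\mid\hat X_n)\Bigr).$$
The next two lemmas concern sequences of strategies with $K=\lfloor RN\rfloor$ and $R>0$. They are proved in Appendix A.

**Lemma 5.1.** *If $\mathcal K=o(N)$, then $\mathbb E\sum_tB_t=o(N)$.*

**Lemma 5.2.** *If $\mathbb E\sum_tB_t=o(N)$ and $I(\mathbf X;\mathbf Y)=CK-o(N)$, then $p=\pi^*$.*

*Proof of Theorem 3.1.* The weak inequality follows from (2) and the usual rate-distortion converse.

Let $r=CR\in(0,H_2(p))$. For $v\in(0,1)$, define $\nu$ by
$$\nu(0\mid0)=\frac{1-v^{c/b}}{1-v^{1+c/b}},\qquad \nu(1\mid1)=\frac{1-v}{1-v^{1+c/b}},\qquad \nu(x\mid\hat x)=\nu(x\mid x)\,v^{\rho(x,\hat x)/b}.$$
The parametrization of $D_{\mathrm I}$ in [1] states that, for some $v\in(0,1)$,
$$r=H_2(p)+\frac{D_{\mathrm I}(r)}{b}\log v+q\log\nu(0\mid0)+p\log\nu(1\mid1).$$
Also $\mathcal K=-H(\mathbf X\mid\mathbf Y)-\sum_n\mathbb E\log\nu(X_n\mid\hat X_n)$. A strategy with expected cost $D$ per individual therefore satisfies
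$$\mathcal K+\bigl(rN-I(\mathbf X;\mathbf Y)\bigr)=\frac Nb\,\bigl(D-D_{\mathrm I}(r)\bigr)\log\frac1v .$$
Both terms on the left are nonnegative. If $D_W(R)=D_{\mathrm I}(r)$, both are $o(N)$ for optimal strategies. Lemmas 5.1 and 5.2 then give $p=\pi^*$. ∎

### 5.3. Zero cost

*Proof of Theorem 3.2(1).* Choose an output $y^+$ with $\lambda_+:=\lambda(y^+)\in(1,\infty)$. Suppose that $R_W(p)\le H_2(p)/C$. Then there are strategies with $K\le(H_2(p)/C+o(1))N$ and $o(N)$ expected errors. Fano's inequality and (2) give
$$\sum_t\mathbb E[C-J(\pi_t)]=o(N).$$
Put $\bar\pi=(1+\pi^*)/2$. Call test $t$ *heavy* if $\pi_t>\bar\pi$, and *light* otherwise. The expected number of heavy tests is $o(N)$.

Let $\kappa=\lambda_+/(\bar\pi\lambda_++1-\bar\pi)>1$, and choose an integer $k$ with $p\kappa^k\ge2$. Fix an individual $n$ and write $P_t=\Pr[X_n=1\mid Y^t]$. Consider the modified experiment in which $X_n=1$ and the first $k$ light tests containing $n$ are forced to return $y^+$.

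Given $X_n=1$, these outputs say nothing about the other statuses. Hence an unforced output $y$ has conditional probability $\Pr[y\mid Y^{t-1},X_n=1]$. By Bayes' rule, $1/P_t$ does not increase in conditional expectation at an unforced step. At a forced step, $P_t\ge\kappa P_{t-1}$.

If $m_t$ counts the forced steps, then $\kappa^{m_t}/P_t$ is a supermartingale in the modified experiment, starting at $1/p$. Thus $m_K=k$ has probability at most $1/2$ there.

In the original experiment, let $E_n$ be the event that $X_n=1$, that $n$ is in fewer than $k$ light tests, and that all of them return $y^+$. It follows that
$$\Pr[E_n]\ge\tfrac12\,p\,W_1(y^+)^k.$$

The odds of infection for $n$, given $\mathbf Y$ and all other statuses, equal $p/q$ times the product of $\lambda(Y_t)$ over the tests that contain $n$ and no other infected individual. On $E_n$, these odds lie in $[p/q,\lambda_+^kp/q]$, unless $n$ is the only infected member of some heavy test. Each heavy test creates at most one such exception.

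On average, $\Omega(N)$ individuals therefore have odds in this fixed interval. Even a decision rule that is told all other statuses then makes $\Omega(N)$ expected errors, a contradiction. ∎

For achievability, we need populations with several prevalences. A *profile* is a finitely supported nonnegative measure $\mu$ on $(0,1)$. The population $n\mu$ consists of independent individuals, of whom $\lceil n\mu(\{a\})\rceil$ have prevalence $a$. Let $T(\mu)$ be the infimum of all $r$ such that $n\mu$ can be classified with at most $rn$ tests, with the probability of any error tending to zero as $n\to\infty$.

**Theorem 5.3.** *For each specific channel there is $A<\infty$ with the following property. If $\mu$ is supported on $(0,\pi^*/2]$ and $\int H_2\,d\mu\ge AC\int a\,d\mu(a)$, then*
$$T(\mu)\le\frac1C\int H_2\,d\mu .$$

The proof is in Appendix B.

*Proof of Theorem 3.2(2).* Since $H_2(p)/p\to\infty$ as $p\to0$, Theorem 5.3 applies to $\mu=\delta_p$ for all small $p$. Theorem 3.1 gives the matching lower bound. ∎

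## 6. Discussion

Outside the erasure case, no single number converts a budget of imperfect tests into a budget of perfect ones. Under the hypotheses of Theorem 3.3, the conversion factor is $\Delta$. For a binary test, this is sensitivity plus specificity minus one. Capacity is the correct factor for complete classification at low prevalence, provided that positive results can be trusted.

The results have the following limits.

- Our value of $p_0(W)$ is extremely small. The proof establishes the existence of a strategy and does not give a laboratory protocol. For specific channels, we do not determine the largest prevalence at which the bound is attained.
- Theorem 3.1 gives no numerical gap and does not classify the case $p=\pi^*$.
- The noise depends only on the status of the pool. Dilution effects and errors that persist under repeated testing are not covered.
- Apart from Theorem 5.3, the population is homogeneous. Infections are independent throughout.

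## Appendix A. Proofs of the converse lemmas

### A.1. Proof of Lemma 5.1

Fix an output $y^-$ with $\lambda(y^-)<1$ and a number $\theta\in(\lambda(y^-),1)$. For a pair $e$ of individuals and $s\in\{0,1\}$, let
$$P_e(s)=\prod_{t:\ e\subseteq Q_t,\ X_{Q_t\setminus e}=0}W_s(Y_t).$$
Call $e$ *coupled* if $P_e(1)\le\theta P_e(0)$. Let $M$ be the largest number of disjoint coupled pairs.

**Step 1: marked pairs are often coupled.** Condition on $\mathbf X$ and $Y^{t-1}$, and suppose that the marking procedure forms the pair $e$ at time $t$. Both members are healthy. They have not shared a healthy pool before, since at least one would then have been marked. Thus $P_e$ involves only test $t$ and later tests on healthy pools.

With probability $W_0(y^-)$, we have $Y_t=y^-$. From then on, the running ratio $P_e(1)/P_e(0)$ is a nonnegative supermartingale starting at $\lambda(y^-)$. By Markov's inequality, $e$ ends up coupled with probability at least
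$$\kappa_1=W_0(y^-)\bigl(1-\lambda(y^-)/\theta\bigr)>0.$$
The marked pairs are disjoint, so $\mathbb EM\ge\kappa_1\mathbb E\sum_tB_t$. It remains to prove $\mathbb EM=o(N)$.

**Step 2: coupled pairs contribute divergence.** Given $\mathbf Y$ and all statuses outside $e=\{i,j\}$, the distribution of the pair has the form
$$w_{st}\propto\phi_i(s)\,\phi_j(t)\,P_e(\max\{s,t\})$$
for nonnegative functions $\phi_i,\phi_j$. If $e$ is coupled, then $w_{10}w_{01}\le\theta w_{00}w_{11}$. The distributions satisfying this inequality form a compact set that contains no product distribution with full support. Hence there is a constant $\kappa_2>0$ such that
$$\mathrm{KL}\bigl(w\,\|\,\nu(\cdot\mid\hat X_i)\otimes\nu(\cdot\mid\hat X_j)\bigr)\ge\kappa_2 .$$

**Step 3: isolating coupled pairs.** Let $S$ contain each individual with probability $\tau$, independently of everything else. Given $\mathbf Y$ and $S$, reveal statuses in the following stages, breaking ties by fixed rules.

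1. Reveal everyone outside $S$. Call a test *open* if $Q_t\setminus S$ is healthy.
2. Choose a maximal family of disjoint triples in $S$, each contained in an open pool, and reveal them. Let $m$ be their number. Every open pool now has at most two unrevealed members.
3. Join two unrevealed individuals if they share an open pool. This graph has at most $K$ edges. Reveal all vertices of degree above $\tau^{-3}$. There are at most $2K\tau^3$ of them.

For a pair that is still unrevealed, the revealed statuses determine whether it is coupled. If it is coupled, it is an edge of the graph. Choose a maximum matching of such coupled pairs, and let $M'$ be its size. Each pair of a matching of size $M$ lies in $S$ with probability $\tau^2$, and each later revelation destroys at most one pair. Therefore
$$\mathbb EM'\ge\tau^2\mathbb EM-3\mathbb Em-2K\tau^3.\tag{A.1}$$

Greedily keep at least $M'/(2\tau^{-3}+1)$ of these pairs, with no graph edge between different kept pairs. Reveal everyone else. No open pool meets two kept pairs, so the posterior now factorizes over them.

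Each stage was determined by earlier revelations, so the possible results partition $\{0,1\}^N$ into subcubes. The chain rule for divergence and Step 2 give
$$\mathcal K\ge\frac{\kappa_2\,\mathbb EM'}{2\tau^{-3}+1}.\tag{A.2}$$

**Step 4: there are few triples.** Let $\eta=\min_{\hat x}\nu(1\mid\hat x)$, assume $\tau\le\eta/2$, and put $z=\eta/\tau$. Fix $\mathbf Y$, and temporarily draw the statuses from $\prod_n\nu(\cdot\mid\hat X_n)$. For a fixed set $U$, Markov's inequality gives
$$\Pr\bigl[|U\cap S|\ge3k,\ X_{U\setminus S}=0\bigr]\le z^{-3k}(\tau z+1-\eta)^{|U|}=z^{-3k}.$$
If $m\ge k$, this event occurs for the union of some multiset of $k$ pools. Thus, under the product distribution,
$$\mathbb E\,2^m\le\sum_{k\ge0}\binom{K+k-1}{k}(2z^{-3})^k=(1-2z^{-3})^{-K}.$$
We return to the true posterior using $\mathbb E_Pm\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}2^m$. Averaging over $\mathbf Y$ gives $\mathbb Em\le\mathcal K+O(\tau^3K)$.

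Together with (A.1), (A.2) and $\mathcal K=o(N)$, this yields $\limsup_N\mathbb EM/N=O(\tau)$. Let $\tau\to0$. ∎

### A.2. Proof of Lemma 5.2

By concavity of $H_2$, the quantity $\mathcal H=\sum_tH(B_t)$ is $o(N)$.

The individuals marked before test $t$ are healthy, and their identities are determined by $(Y^{t-1},B^{t-1})$. Call test $t$ *single* if its pool then has exactly one unmarked member, denoted $i_t$. Call a single test *new* if $i_t$ differs from $i_s$ for all earlier single tests $s$. Let $N_1$ be the number of new tests.

If test $t$ is not single, $(Y^{t-1},B^t)$ determines the status of its pool. For a single test, put $\sigma_t=\Pr[X_{i_t}=1\mid Y^{t-1},B^t]$. The chain rule gives
$$I(\mathbf X;\mathbf Y)\le\mathcal H+\mathbb E\sum_{t\text{ single}}J(\sigma_t).$$
Consequently,
$$\mathbb E\sum_{t\text{ new}}\bigl(C-J(\sigma_t)\bigr)=o(N).\tag{A.3}$$

Now consider an observer who sees, at each time $t$, first $B_t$, then $X_{i_t}$ if the test is new, and finally $Y_t$. Let $\mathcal F$ denote all these observations. For a new test, let $\sigma_t'$ be this observer's probability that $X_{i_t}=1$, just before seeing it. The observer always knows the status of the pool before seeing $Y_t$, so
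$$I(\mathbf X;\mathbf Y)\le I(\mathbf X;\mathcal F)\le\mathcal H+\mathbb E\sum_{t\text{ new}}H_2(\sigma_t')\le\mathcal H+\mathbb EN_1.\tag{A.4}$$

The final posterior is supported on the subcube fixed by the revealed statuses $X_{i_t}$. Its divergence from the prior is at least minus the logarithm of that subcube's prior probability. With $d$ denoting binary divergence, this gives
$$I(\mathbf X;\mathcal F)\ge\mathbb E\sum_{t\text{ new}}\bigl(H_2(\sigma_t')+d(\sigma_t'\|p)\bigr).$$
Comparing with (A.4) and using convexity of $d(\cdot\|p)$, we obtain
$$\mathbb E\sum_{t\text{ new}}d(\sigma_t\|p)\le\mathcal H.\tag{A.5}$$

If $p\ne\pi^*$, the continuous function $C-J(\sigma)+d(\sigma\|p)$ has a positive minimum on $[0,1]$. Then (A.3) and (A.5) imply $\mathbb EN_1=o(N)$. By (A.4), $I(\mathbf X;\mathbf Y)=o(N)$, contrary to the hypothesis. ∎

## Appendix B. Proof of Theorem 5.3

Throughout, $W$ is specific. Call an output *conclusive* if $\lambda=\infty$. An infected pool returns a conclusive output with probability $\Delta$, and every other output has $\lambda\le1$. Constants may depend on $W$.

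### B.1. Prices

The functional $T$ is positively homogeneous and subadditive. It is also monotone, because a strategy can add simulated individuals. If a pool contains an infected simulated member, the strategy draws the output from $W_1$ itself.

**Lemma B.1.** *$T(\delta_a)=O(\sqrt a)$ for $0<a<1$. In particular, $T$ is finite.*

*Proof.* Choose $k\ge1$ with $(1-\Delta)^k\le1/8$, and divide $n$ individuals into blocks of size about $\sqrt n$. In each block, perform rounds $j=0,\dots,\lceil\log n\rceil$.

In round $j$, divide those not yet found infected into as few pools as possible of size at most $u_j=2^j\lceil a^{-1/2}\rceil$. Test each pool $k$ times. If an output is conclusive, test each member $k$ times. An individual is found infected when one of its own outputs is conclusive. At the end, declare everyone else healthy.

An infected individual escapes a round with conditional probability at most $1/4$, so the probability of any error is at most $1/n$. The expected number of tests is at most
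$$k\sum_j\bigl(n/u_j+O(\sqrt n)+u_j\,an\,4^{-j}\bigr)\le6k\sqrt a\,n+o(n).$$
The blocks are independent, and each uses $O(\sqrt n\log n)$ tests. The variance is therefore $o(n^2)$, and Chebyshev's inequality finishes the proof. ∎

A *move* is a triple $(\alpha,\beta,t)$ of two profiles and a number $t\ge0$ such that
$$T(\xi+\alpha)\le t+T(\xi+\beta)\quad\text{for every profile }\xi .$$
Sums and positive multiples of moves are moves.

A *recipe* acts on finitely many independent individuals. It makes one noisy test. It then follows a finite decision tree of questions of the form "is individual $j$ infected?", answered without error, until all statuses are known. Questions whose answers are implied are skipped. The *demand* of the recipe is
$$\beta=\sum_w\Pr[w\text{ is reached}]\,\delta_{a(w)},$$
where $w$ runs over the question nodes and $a(w)$ is the conditional probability of a positive answer at $w$.

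**Lemma B.2.** *The following are moves:*

1. *$\bigl(s\delta_a+(1-s)\delta_{a'},\ \delta_{sa+(1-s)a'},\ 0\bigr)$, for $s\in[0,1]$;*
2. *$(\alpha,\beta,1)$, for a recipe on individuals with profile $\alpha$ and with demand $\beta$.*

*Proof.* Fix $\xi$ and $\varepsilon>0$.

For the first claim, label $(1+\varepsilon)n$ places independently with $a$ or $a'$, with probabilities $s$ and $1-s$. With probability tending to one, there is room for all real individuals of these two types. Fill the spare places with simulated individuals. With the labels ignored, the statuses are independent with prevalence $sa+(1-s)a'$. Classify them together with $n\xi$, and let $\varepsilon\to0$.

For the second claim, let $h$ be the depth of the question tree. Form $m$ cohorts, each with $n$ copies of the recipe, and make their $mn$ initial tests. Cohort $k$ asks its $j$th question in round $k+j-1$, so there are at most $m+h$ rounds.

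Suppose first that all earlier questions are answered correctly. Given the current nodes, the individuals asked about in one round are independent, with prevalences $a(w)$. Different cohorts are at different depths. By the law of large numbers, with probability tending to one these individuals fit into the population $(1+\varepsilon)n\beta$.

Answer all questions of the round by one strategy for $(1+\varepsilon)n(\xi+\beta)$. In each of the first $m$ rounds, include a fresh population $n\xi$. Fill spare places with simulated individuals.

This process agrees with the error-free one until its first mistake. For fixed $m$, the probability of a mistake tends to zero. Hence
$$m\,T(\xi+\alpha)\le m+(m+h)(1+\varepsilon)\,T(\xi+\beta).$$
Let $m\to\infty$ and $\varepsilon\to0$. ∎

**Lemma B.3.** *For each profile $\mu$ there is a continuous function $f:(0,1)\to[0,\infty)$ with $f(a)=O(\sqrt a)$ such that $T(\mu)\le\int f\,d\mu$ and*
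$$\int f\,d\alpha\le t+\int f\,d\beta\quad\text{for every move }(\alpha,\beta,t).$$

*Proof.* For a finitely supported signed measure $\sigma$, let $\Gamma(\sigma)$ be the infimum of $t$ over moves with $\alpha-\beta=\sigma$. This functional is nonnegative and sublinear. It is finite because $(\sigma^+,\sigma^-,T(\sigma^+))$ is a move.

Iterating a move $(\mu+\beta,\beta,t)$ gives
$$kT(\mu)\le T(k\mu+\beta)\le kt+T(\beta).$$
Letting $k\to\infty$, we obtain $T(\mu)\le\Gamma(\mu)$.

By the Hahn–Banach theorem, some linear functional is at most $\Gamma$ everywhere and equals $\Gamma$ at $\mu$. Let $f(a)$ be its value at $\delta_a$. The moves $(0,\delta_a,0)$ and $(\delta_a,0,T(\delta_a))$ give $0\le f(a)\le T(\delta_a)$. By Lemma B.2(1), $f$ is concave and hence continuous. ∎

### B.2. Recipes that test at capacity

Put $z^*=1/(1-\pi^*)$. A *chain* is a sequence $1=z_0<z_1<\dots<z_m=z^*$. Set
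$$x_j=z_j-z_{j-1},\qquad a_j=x_j/z_j .$$
A pool of individuals with prevalences $a_1,\dots,a_m$ is infected with probability exactly $\pi^*$.

Consider the following recipe. Test this pool, and ask about individuals $m,m-1,\dots$ until an infection is found. Then ask about each remaining individual. The remaining individuals again have their prior distribution, and individual $j$ is among them with probability $1-z_j/z^*$.

Before an infection is found, and after an output $y$ with $W_1(y)>0$, the question about $j$ is answered positively with conditional probability
$$a_j^y=\frac{x_j}{z_j-1+1/\lambda(y)}.$$
The unconditional probability of this output and this positive answer is $W_1(y)x_j/z^*$. After an output with $W_1(y)=0$, no questions are needed.

Let $f$ be given by Lemma B.3. Put $F(a)=f(a)/a$ and $F(1)=0$. Lemmas B.2 and B.3 give
$$\sum_jx_jF(a_j)\le z^*+\sum_jx_j\sum_yW_1(y)F(a_j^y),\tag{B.1}$$
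where the sum is over outputs with $W_1(y)>0$.

The test provides $C$ bits, so the chain rule for entropy gives $\sum_jH_2(a_j)=C+\int H_2\,d\beta$. Thus (B.1) holds with equality when $F$ is replaced by
$$G(a)=\frac{H_2(a)}{Ca},$$
which is a decreasing function. Also, $\sum_yW_1(y)/a_j^y\le1/a_j$ for every $j$.

For $\gamma>0$ and real $\varepsilon$, define
$$\Phi_\varepsilon(a)=F(a)-(1-\varepsilon)G(a)-\gamma/a\quad(0<a<1),\qquad\Phi_\varepsilon(1)=0 .$$
The preceding relations imply
$$\sum_jx_j\Phi_\varepsilon(a_j)\le\varepsilon z^*+\sum_jx_j\sum_yW_1(y)\Phi_\varepsilon(a_j^y).\tag{B.2}$$

Let $g=2/\pi^*$ and $\mathcal I=(0,1/g]$. Since $a\Phi_\varepsilon(a)\to-\gamma$ as $a\to0$, the function $\Phi_\varepsilon$ attains a maximum $M_\varepsilon$ on $\mathcal I$. Put $L=M_\varepsilon-\Phi_\varepsilon$. Then $L\ge0$ on $\mathcal I$ and $L(1)=M_\varepsilon$.

Write $a_j'=x_j/(z_j-1)$ for the value of $a_j^y$ after a conclusive output, so that $a_1'=1$. Call a chain *admissible* if all $a_j$, and all $a_j'$ with $j\ge2$, lie in $\mathcal I$. Because $W$ is specific, every other output has $a_j^y\le a_j$. We may therefore rewrite (B.2) in terms of $L$ and drop these outputs. For admissible chains this gives
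$$\Delta\Bigl(x_1M_\varepsilon+\sum_{j\ge2}x_jL(a_j')\Bigr)\le\varepsilon z^*+\sum_jx_jL(a_j).\tag{B.3}$$

### B.3. A maximum principle

**Lemma B.4.** *There is $a_*\in(0,1/g)$, depending only on $W$, with the following property. Suppose that $\varepsilon\ge0$, $M_\varepsilon\ge0$, and $L(a)=0$ for some $a\le a_*$. Put $\ell=-\ln(1-a)$. Then*
$$\Delta g\ell\,M_\varepsilon\le\varepsilon z^*.\tag{B.4}$$
*If also $L(u)=0$ for some $u\in\mathcal I$ with $u\ge g(g+1)\ell$, then*
$$\Delta u\,M_\varepsilon\le2\varepsilon z^*.\tag{B.5}$$

*Proof.* All estimates below hold once $a_*$ is small enough.

Given $1\le\zeta\le1/(1-1/g)<z^*$, join $\zeta$ to $z^*$ as follows. Choose $\omega$ uniformly in $[0,\ell)$, and use all points $e^{\omega+k\ell}$, $k\in\mathbb Z$, that lie in $[\zeta e^{g\ell},z^*e^{-g\ell}]$. The inner steps have prevalence $a$. Each of the two end steps has prevalence $1-e^{-s}$, with $s$ uniform on $[g\ell,(g+1)\ell]$. Put
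$$\mathcal J=[1-e^{-g\ell},\,1-e^{-(g+1)\ell}],\qquad\Lambda=\int_{\mathcal J}L(w)\,dw .$$
The inner steps contribute nothing to the right side of (B.3). The two end steps contribute on average at most
$$\frac{2z^*}{\ell}\int_{\mathcal J}\frac{w}{1-w}\,L(w)\,dw\le c_1\Lambda,\qquad c_1=2z^*(g+2).$$

First take $\zeta=1$. An inner step has $a_j'\le a/(1-e^{-(g+1)\ell})$, and this bound tends to $1/(g+1)$ as $a\to0$. The last step has $a_m'=a_m/\pi^*=O(\ell)$. Hence the chain is admissible.

The upper endpoints $z$ of the inner steps have intensity $dz/(\ell z)$ on $[e^{(g+1)\ell},z^*e^{-g\ell}]$. Such a step has $x_j=az$ and $a_j'=w:=az/(z-1)$. As $z$ varies, $w$ covers an interval from $(g/2+o(1))a$ to $1/(g+1)+o(1)$, which contains $\mathcal J$. Since $w\le(g+1)a$ on $\mathcal J$, changing variables gives
$$\mathbb E\sum_{j\ge2}x_jL(a_j')\ge\frac a\ell\int_{\mathcal J}L(w)\,\frac{a\,dw}{(w-a)^2}\ge\frac{\Lambda}{g^2\ell}.$$
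We may assume $\Delta/(g^2\ell)\ge2c_1$. Averaging (B.3) and using $x_1\ge g\ell$, we obtain
$$\Delta g\ell\,M_\varepsilon+c_1\Lambda\le\varepsilon z^*.\tag{B.6}$$
This proves (B.4).

Next let the first step have prevalence $u$, and join $\zeta=z_1=1/(1-u)$ to $z^*$ as above. The only additional condition for admissibility is $a_2'\le1/g$. It holds because $a_2'\le(g+1)\ell/u$. Since $x_1\ge u$ and $L(u)=0$, averaging (B.3) gives
$$\Delta u\,M_\varepsilon\le\varepsilon z^*+c_1\Lambda .$$
Now (B.6) yields (B.5). ∎

*Proof of Theorem 5.3.* Take
$$A=\max\Bigl\{\frac{(g+1)z^*}{\Delta a_*},\ G(a_*)+1\Bigr\}.$$
Suppose that $\mu$ satisfies the hypotheses but $T(\mu)>C^{-1}\int H_2\,d\mu$. Take $f$ from Lemma B.3, and choose $\gamma>0$ so small that $\int a\,\Phi_0(a)\,d\mu>0$. For every $\varepsilon\ge0$,
$$M_\varepsilon\int a\,d\mu\ \ge\ \int a\,\Phi_\varepsilon(a)\,d\mu\ >\ \frac\varepsilon C\int H_2\,d\mu .$$
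The hypothesis on $\mu$ then gives
$$M_\varepsilon>A\varepsilon.\tag{B.7}$$

Let $m_-(\varepsilon)$ and $m_+(\varepsilon)$ be the maxima of $\Phi_\varepsilon$ on $(0,a_*]$ and on $[a_*,1/g]$. Both are finite convex functions on $\mathbb R$, so they are continuous.

Since $M_0>0$, (B.4) implies $m_-(0)<m_+(0)$. On the other hand, $m_+(\varepsilon)\le m_+(0)+\varepsilon G(a_*)$ for $\varepsilon\ge0$. By (B.7), $m_-(\varepsilon)>m_+(\varepsilon)$ for large $\varepsilon$. Hence the two maxima agree at some $\varepsilon>0$, and $L$ then vanishes at points $a\le a_*\le u$.

If $u\ge g(g+1)\ell$, then (B.5) gives $M_\varepsilon\le2\varepsilon z^*/(\Delta a_*)$. Otherwise $g\ell>a_*/(g+1)$, and (B.4) gives $M_\varepsilon\le(g+1)\varepsilon z^*/(\Delta a_*)$. In both cases $M_\varepsilon\le A\varepsilon$, contradicting (B.7). ∎
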